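\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Exact Linear Critics Are Koopman--Riccati Recursions:\\ A Global Classification for Smooth Coercive Problems\\ with Regular Greedy Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A critic that is linear in finitely many features is called exact if its Bellman backups stay in the span of those features. Linear-quadratic problems have exact critics, and so do nonlinear problems that become linear-quadratic after a Koopman lifting. This paper proves a converse for smooth deterministic discrete-time systems on $\R^n$. The features are assumed to be smooth, with a coercive function in their span, and greedy inputs are assumed to be smooth, interior and nondegenerate, with diffeomorphic closed loops. Under these conditions all exact critics are classified. Each one is quadratic in a finite lifting of the state, and its Bellman operator is the Riccati recursion of a linear time-invariant system in the lifted space. The classification is global. It requires no equilibrium, controllability, stability or analyticity, and the features need not determine the state. For systems with diffeomorphic drift, a constant input matrix, unconstrained inputs and a positive definite quadratic cost, whose states can all be steered asymptotically to the origin, more is true: a critic that contains the state coordinates and is exact near zero exists if and only if the dynamics has an exact Koopman linear model.
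\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ctor--critic} methods \cite{konda} search for an optimal controller by fitting a cost-to-go function to one-step targets and improving the policy against the fit. When the critic is linear in fixed features, a standard hypothesis is that these targets again lie in the span of the features. This is known as linear Bellman completeness, or zero inherent Bellman error \cite{munos,zanette}. It underlies a growing list of efficient learning algorithms \cite{golowich,wu,mhammedi,lbc}. Its usual justification in continuous control is that the linear quadratic regulator (LQR) satisfies it \cite{wu}, and related examples arise from linear systems on cones \cite{pates}. These works do not determine which nonlinear problems the hypothesis admits.

The Koopman operator supplies further examples. If a finite lifting makes the dynamics linear and the cost quadratic, then quadratic functions of the lifted state form a complete critic class, and optimal control reduces to a Riccati equation \cite{brunton}. Systems with such a lifting have recently been characterized in discrete time \cite{shang} and, under a controllability condition, in continuous time \cite{heeg}. Both characterizations start from a Koopman model that reproduces the state. For more general nonlinear problems there are Riccati formulations \cite{breiten,elias}, but they are infinite-dimensional.

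Hao, Heredia and Mou \cite{hao} combine the two ideas, using a learned Koopman model for one-step prediction and a critic for the remaining horizon. Their analysis postulates both an exact finite Koopman model and an exact finite representation of the cost-to-go. This raises the question of whether the two kinds of exactness are independent. One might hope that a finite critic can be exact for nonlinear problems that have nothing to do with lifted linear systems, since a critic only has to represent costs.

This paper shows that, for Bellman completeness under the smoothness, coercivity and regularity assumptions of Section~\ref{ProF}, this hope fails. The contributions are as follows:
\begin{itemize}
\item All exact critics and their Bellman operators are classified (Theorem~\ref{thm1}). The state space splits globally into an active factor and a passive factor. Every feature is quadratic in the active factor, and features that depend only on the passive factor evolve in the same way under all greedy policies. Controllability is not assumed, and the number of features is not bounded in terms of the state dimension.
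\item Every exact critic with $s$ features is realized by a linear time-invariant (LTI) system of dimension at most $ns$ with a quadratic cost (Theorem~\ref{thm2}). The lifting is constructed from the critic.
\item For invertible drift, a constant input matrix, a positive definite quadratic cost and asymptotic steerability to the origin, the Koopman model postulated in \cite{hao} is equivalent to the existence of an exact critic that contains the state coordinates (Theorem~\ref{thm3}).
\end{itemize}

Several ingredients have precedents. Differentiation of Bellman backups is used in \cite{golowich}. Finite-dimensional subspaces preserved by quadratic differential operators are the subject of \cite{galaktionov}, and Jordan algebras govern the Riccati equations of affine processes on symmetric cones \cite{cuchiero}. The geometric step below is a degenerate-metric analogue of the tube structure of transnormal functions \cite{wang}, and it uses the linearization of Euler-like vector fields in \cite{blm}.

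Section~\ref{ProF} states the problem and Section~\ref{Main} gives the results. Section~\ref{Ex} presents examples, and Section~\ref{Conc} concludes. The proofs are in the Appendix.

\textbf{\emph{Notations.}} The transpose of $A$ is $A'$, and $\|\cdot\|$ is the Euclidean norm. Smooth means $C^\infty$. A function on $\R^n$ is coercive if it tends to $+\infty$ as $\|x\|\to\infty$. A quadratic polynomial has degree at most two. An exponential polynomial is a finite linear combination of functions $t^je^{\lambda t}$ with $\lambda\in\mathbb{C}$. For a quantity that depends on a function $V$, the symbol $\partial_W$ denotes its derivative with respect to $V$ in the direction $W$.

\section{The Problem}\label{ProF}
Consider the system
\begin{equation}\label{eq_dyn}
x(t+1)=f(x(t),u(t)),\qquad x(t)\in\R^n,\quad u(t)\in\mathcal{U},
\end{equation}
with cost $\sum_t\gamma^tc(x(t),u(t))$. Here $\mathcal{U}\subset\R^m$ is open, $f$ and $c$ are smooth, and $0<\gamma\le1$. The Bellman operator is
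\begin{equation}\label{eq_T}
(TV)(x)=\inf_{u\in\mathcal{U}}\big\{c(x,u)+\gamma V(f(x,u))\big\}.
\end{equation}
A \emph{critic class} is a space $\cF=\{\phi'\theta:\theta\in\R^s\}$ spanned by linearly independent smooth features $\phi_1,\dots,\phi_s$ on $\R^n$. We always include the constants in $\cF$. Let $\Omega\subset\cF$ be a nonempty open convex set, which may be arbitrarily small.

\begin{definition}
$\cF$ is \emph{exact on} $\Omega$ if $TV\in\cF$ for every $V\in\Omega$.
\end{definition}

Thus the temporal-difference target, evaluated at the greedy input, can be fitted without error. Restricting to a subset $\Omega$ is necessary even for LQR, where \eqref{eq_T} is $-\infty$ for some indefinite $V$.

\begin{assumption}[Regular greedy policies]\label{asp1}
For $V\in\Omega$ and $x\in\R^n$, the infimum in \eqref{eq_T} is attained at an input $\mu_V(x)$ that is smooth in $(V,x)$. The Hessian $H_V(x)$ of the objective with respect to $u$ is positive definite there. The closed loop $f_V(x)=f(x,\mu_V(x))$ is a diffeomorphism of $\R^n$.
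\end{assumption}

\begin{assumption}[Coercivity]\label{asp2}
$\cF$ contains a coercive function.
\end{assumption}

Assumption~\ref{asp2} holds, for example, if $c\ge0$, $\inf_uc(\cdot,u)$ is coercive, and $\cF$ contains the optimal cost. Assumption~\ref{asp1} will be shown to follow from exactness for the class
\begin{equation}\label{eq_class}
f(x,u)=a(x)+Du,\qquad c(x,u)=\ell(x)+\tfrac12u'Ru,\qquad\mathcal{U}=\R^m,
\end{equation}
where $a$ is a diffeomorphism of $\R^n$, $\ell$ is smooth and $R\succ0$. Both examples of \cite{hao} have this form once their state and input bounds are removed.

The \textbf{problem of interest} is to determine all exact critic classes, together with the action of $T$ on them.

\begin{remark}
Exactness asks for more than the representability of policy costs assumed in \cite{hao}. Representability alone cannot force a Koopman model. Indeed, append to an LQR problem any decoupled, exponentially stable nonlinear system with its own quadratic cost. The costs of all linear policies then change by the same function, which is a single extra feature.
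\end{remark}

\section{Main Results}\label{Main}
This section explains the difficulties, states the classification, and derives its consequences for Koopman models.

\subsection{Challenges and Key Ideas}
One derivative of $TV\in\cF$ with respect to $V$ shows that $\cF$ is invariant under the Koopman operator of every greedy closed loop. A second derivative shows that $\cF$ is closed under a product
\begin{equation}\label{eq_Gamma}
\Gamma_S(W_1,W_2)=\nabla W_1'\,S\,\nabla W_2,
\end{equation}
where $S(x)\succeq0$ measures how cheaply the input moves the state.

Two difficulties remain. First, $S$ is degenerate: its rank may vary, and its range need not be integrable. Second, there is no equilibrium about which to expand, and the features may not provide coordinates. We address both by solving the Hamilton--Jacobi equation associated with \eqref{eq_Gamma}, which is an ordinary differential equation inside $\cF$. Started from a coercive function and rescaled, its solution converges to a squared distance function that belongs to $\cF$. The gradient flow of this function turns the state space into a vector bundle, along whose fibers every feature is quadratic.

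\subsection{The Classification}
\begin{theorem}\label{thm1}
Let Assumptions~\ref{asp1} and~\ref{asp2} hold and fix $V_0\in\Omega$. Then $\cF$ is exact on $\Omega$ if and only if $TV_0\in\cF$ and there is a diffeomorphism $x\mapsto(z,y)$ from $\R^n$ onto $\R^k\times\cY$, with $0\le k\le n$ and $\cY$ a manifold, such that the following hold.
\begin{enumerate}
\item[(i)] The critic class is
\begin{equation}\label{eq_F}
\cF=\big\{\tfrac12z'Qz+w(y)'z+\rho(y):\ Q\in\cJ,\ w\in\cW,\ \rho\in\cP\big\}.
\end{equation}
Here $\cJ$ is a linear space of constant symmetric matrices, and $\cW$ and $\cP$ are linear spaces of smooth maps from $\cY$ to $\R^k$ and $\R$. For all $Q\in\cJ$ and $w\in\cW$,
\begin{equation}\label{eq_closure}
I\in\cJ,\qquad Q^2\in\cJ,\qquad Qw\in\cW,\qquad w'w\in\cP.
\end{equation}
\item[(ii)] There are a constant matrix $G\in\R^{k\times m}$ with $GG'\in\cJ$ and a smooth map
\begin{equation}\label{eq_fbar}
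\bar f(z,y)=\big(L(y)(z+d(y)),\ h(y)\big),
\end{equation}
with $L(y)$ invertible, $d\in\cW$ and $\cF\circ\bar f=\cF$, such that for every $V=V_0+W\in\Omega$,
\begin{equation}\label{eq_normal}
(TV)(x)=(TV_0)(x)+\min_{v\in\R^m}\Big\{\tfrac12\|v\|^2+\gamma W\big(\bar f(x)+(Gv,0)\big)\Big\},
\end{equation}
and the objective is strictly convex in $v$.
\end{enumerate}
\end{theorem}

We call $z$ the active state and $y$ the passive state, and write $Q_W$ for the matrix of $W\in\cF$ in \eqref{eq_F}. The theorem does not claim that $f$ itself is affine in $z$. Motion that no feature detects, and the effect of inputs that are never greedy, can be nonlinear.

\subsection{Analysis}
The proof of Theorem~\ref{thm1} rests on the following lemma, which involves no dynamics. Call a smooth matrix field $S\succeq0$ \emph{admissible} if $\Gamma_S(W_1,W_2)\in\cF$ for all $W_1,W_2\in\cF$. Under a change of coordinates, $S$ is transformed so that $\Gamma_S$ is unchanged.

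\begin{lemma}\label{lem1}
Under Assumption~\ref{asp2}, there is a diffeomorphism $x\mapsto(z,y)$ satisfying Theorem~\ref{thm1}(i) with the following property. For each admissible $S$ there is a unique $\Theta\in\cJ$ such that
\begin{equation}\label{eq_flat}
\Gamma_S(W_1,W_2)=\Gamma_\Theta(W_1,W_2):=\nabla_zW_1'\,\Theta\,\nabla_zW_2\qquad\text{for all }W_1,W_2\in\cF.
\end{equation}
Moreover, if $w\in\cW$ and $\eta=z+w(y)$, then $\Theta_{ij}=\Gamma_S(\eta_i,\eta_j)$ at every point where $\eta=0$.
\end{lemma}

The map \eqref{eq_fbar} is still nonlinear in $y$. The next result removes this nonlinearity by lifting.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{asp1} and~\ref{asp2} hold, and let $\cF$ be exact on $\Omega$. Then there exist a smooth lifting $g:\R^n\to\R^r$ with $r\le ns$, constant matrices $A\in\R^{r\times r}$ and $B\in\R^{r\times m}$, a quadratic polynomial $\hat c(\xi,v)$, and a linear map $V\mapsto q_V$ from $\cF$ to the quadratic polynomials on $\R^r$, such that:
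\begin{enumerate}
\item[(i)] $V=q_V\circ g$ for all $V\in\cF$.
\item[(ii)] Some set $\cM\supset g(\R^n)$ is invariant under $\xi^+=A\xi+Bv$ for all $v$, and for $V\in\Omega$ and $\xi\in\cM$,
\begin{equation}\label{eq_ric}
q_{TV}(\xi)=\min_{v\in\R^m}\big\{\hat c(\xi,v)+\gamma\,q_V(A\xi+Bv)\big\},
\end{equation}
with an objective that is strictly convex in $v$.
\item[(iii)] The reachable subspace of $(A,B)$ has dimension at most $n$.
\end{enumerate}
\end{theorem}

The right side of \eqref{eq_ric} is one step of a Riccati recursion, with a cost $\hat c$ that need not be definite. Hence value iteration on \eqref{eq_dyn} coincides with value iteration on the LTI system for as long as the iterates stay in $\Omega$.

The closed loops also agree. Let $v_V(\xi)$ be the minimizer in \eqref{eq_ric}. Differentiating \eqref{eq_ric} with respect to $V$ gives $q_W(A\xi+Bv_V(\xi))=q_{W\circ f_V}(\xi)$. So, from $\xi(0)=g(x(0))$ and under any sequence of policies greedy for members of $\Omega$, the LTI system reproduces all features and stage costs of the nonlinear system at all times.

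For the class \eqref{eq_class}, regularity need not be assumed.

\begin{lemma}\label{lem2}
For problems of the form \eqref{eq_class}, exactness of $\cF$ on $\Omega$ implies Assumption~\ref{asp1}.
\end{lemma}

In Theorem~\ref{thm2} the input $v$ is virtual, and the model predicts features. The last result recovers a model that uses the physical input and predicts the state.

\begin{theorem}\label{thm3}
Consider \eqref{eq_class} with $\ell(x)=\frac12x'Q_cx$ and $Q_c\succ0$. Suppose that from every initial state some input sequence gives $x(t)\to0$. Then the following are equivalent.
\begin{enumerate}
\item[(i)] Some critic class containing $x_1,\dots,x_n$ is exact on a neighborhood of $V=0$.
\item[(ii)] There are a smooth $g:\R^n\to\R^r$ and constant matrices $A,B,C$ such that
\begin{equation}\label{eq_dko}
g(f(x,u))=Ag(x)+Bu,\qquad x=Cg(x)\qquad\text{for all }x,u.
\end{equation}
\end{enumerate}
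When they hold, the quadratic polynomials in $g$ are exact on an open convex set that contains all their nonnegative members.
\end{theorem}

Equation \eqref{eq_dko} is the model postulated in \cite{hao} and characterized in \cite{shang}. Here it is deduced from a property of the critic alone.

\section{Examples}\label{Ex}
\subsection{A Problem That Needs a Large Lifting}
Let $z^+=z+p(y)+u$ and $y^+=y/2$, where $p$ is a polynomial with $N$ monomials, and let $c=\frac12(z^2+y^2+u^2)$. The lifting by $z$ and the powers of $y$ up to $\max\{1,\deg p\}$ satisfies \eqref{eq_dko}, so an exact critic exists.

Any class that is exact near zero contains $\ell=T0$ and, by \eqref{eq_derivs} below, every $\ell\circ a^j$. The coefficient of $z$ in $\ell\circ a^j$ is $\sum_{i<j}p(2^{-i}y)$, and these coefficients span a space of dimension $N$. Thus at least $N$ features are needed, although $n=2$.

\subsection{The Inverted Pendulum}
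Consider the pendulum of \cite{hao} on $\R^2$, without bounds. In the coordinates $(x_1,x_2)=(\theta-\dot\theta\Delta t,\theta)$, and after scaling the input, it is
\[
x_1^+=x_2,\qquad x_2^+=\sigma(x_2)-x_1+u,\qquad\sigma(x_2)=2x_2+\epsilon\sin x_2,\quad\epsilon\ne0.
\]
We show that for every smooth $\ell$ and every $R>0$, no critic class containing a coercive function $\Lambda$ is exact on any open set.

Suppose one is, and let $V\in\Omega$ and $W\in\cF$. Write $\partial_i=\partial/\partial x_i$ and $H=R+\gamma\partial_2^2V$. In the notation of the proof of Theorem~\ref{thm1}, $\Gamma_{\Theta_V}(W,W)=(\partial_2W)^2/H$. Since $\Theta_V$ has rank at most one, \eqref{eq_dTheta} gives $\partial_W\Theta_V=-\gamma\kappa\Theta_V$ for a constant $\kappa$. Therefore $\partial_2^2W/H=\kappa$ wherever $\partial_2W\ne0$, and by continuity wherever $\partial_2^2W\neq0$. This continuous ratio takes at most two values, so it is constant. Taking $W=V$ shows that $H$ is constant, and then every $\partial_2^2W$ is constant.

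It follows that the second component of $f_V$ is $\alpha(\sigma(x_2)-x_1)-\gamma\partial_2V(x_2,0)/H$, with $\alpha=R/H$. Hence $\partial_1^2(W\circ f_V)$ is constant. Since $\cF\circ f_V=\cF$, all members of $\cF$ are quadratic polynomials. But $\partial_2^2\Lambda>0$, and $\partial_1\partial_2(\Lambda\circ f_V)$ equals $-\alpha^2(\partial_2^2\Lambda)\,\epsilon\cos x_2$ plus a constant. This is a contradiction.

\subsection{The Role of the Hypotheses}
\subsubsection{Coercivity}
Theorem~\ref{thm2} implies that $\lambda\mapsto T^j(V+\lambda W)(x)$ is, for small $\lambda$, a rational function of degree at most $n+1$, provided $V,\dots,T^{j-1}V\in\Omega$. Indeed, the $j$-step LTI cost is a strictly convex quadratic in the inputs, and $\lambda$ enters only through the terminal term. Minimizing first with the terminal state fixed leaves a quadratic in at most $n$ variables, with coefficients affine in $\lambda$. Its minimum is a ratio of determinants of size at most $n+1$.

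Now let $x_1^+=x_1+u_1$, $x_2^+=x_2+x_1u_2$ and $c=\frac12(x_1^2+\|u\|^2)$. For $p>-1/\gamma$,
\[
T\big(\tfrac p2x_1^2+\lambda x_2\big)=\tfrac12\Big(1+\frac{\gamma p}{1+\gamma p}-\gamma^2\lambda^2\Big)x_1^2+\gamma\lambda x_2.
\]
So the span of $1,x_1^2,x_2$ is exact, and Assumption~\ref{asp1} holds. However, each step adds a double pole at $\lambda=\infty$ to a M\"obius transform of the previous coefficient, so $T^j(\lambda x_2)(1,0)$ has degree $2j$. Hence Theorem~\ref{thm2} fails without Assumption~\ref{asp2}.

\subsubsection{State coordinates}
Let $O(\vartheta)$ denote the planar rotation by $\vartheta$. For $x^+=O(\|x\|^2)x+u$ and $c=\frac12(\|x\|^2+\|u\|^2)$, the span of $1$ and $\|x\|^2$ is exact near zero. Yet \eqref{eq_dko} fails, because $x(2)$ is not affine in $u(0)$. So Theorem~\ref{thm3} needs the coordinates to be in the class.

\subsubsection{Steerability}
Let $z^+=O(y)z+u$, $y^+=-y$ and $c=\frac12(\|z\|^2+y^2+\|u\|^2)$. The span of $1,y,y^2,\cos y,\sin y,\|z\|^2$ and the components of $z$ and $O(y)z$ is exact near zero. Again \eqref{eq_dko} fails, because $\partial z(2)/\partial u(0)=O(-y(0))$ is not constant. So Theorem~\ref{thm3} needs steerability. Theorem~\ref{thm2} applies to both of the last two examples.

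\section{Concluding Remarks}\label{Conc}
For smooth deterministic problems on $\R^n$ with regular greedy policies, we have classified the exact finite-dimensional critics that contain a coercive function. Each is quadratic in a finite lifting, and its Bellman operator is a Riccati recursion. In this setting, assuming linear Bellman completeness therefore amounts to assuming a lifted linear-quadratic model of the features and costs, even when the algorithm is model-free. The results do not cover process noise, active constraints, nonsmooth features or approximate completeness. In particular, they do not limit what approximate critics can achieve.

\section{Appendix}
We use freely that pointwise convergence or boundedness in a finite-dimensional function space implies convergence or boundedness in every norm.

\subsection{Proof of Lemma~\ref{lem1}}
The bilinear maps $\Gamma_S:\cF\times\cF\to\cF$, for admissible $S$, lie in a finite-dimensional space. Choose finitely many admissible fields whose maps span all of them. Let $\Sigma$ be their sum and write $\Gamma=\Gamma_\Sigma$. For each admissible $S$ there is then a constant $C_S$ with
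\begin{equation}\label{eq_dom}
0\le\Gamma_S(W,W)\le C_S\,\Gamma(W,W)\qquad\text{for all }W\in\cF.
\end{equation}
Note that $\Gamma(W,W)$ vanishes at a point exactly when $\Sigma\nabla W$ does.

Let $\Lambda\in\cF$ be coercive. If $t\mapsto W_t\in\cF$ is continuous, then along $\dot x=\Sigma\nabla W_t(x)$ the vector $\phi(x(t))$ solves a linear differential equation. Thus $\Lambda(x(t))$ is bounded on bounded time intervals, and no trajectory escapes in finite time. If $W_t$ is constant, every member of $\cF$ is an exponential polynomial along each trajectory.

\subsubsection{Construction of a squared distance}
Solve $\dot\Lambda_t=-\frac12\Gamma(\Lambda_t,\Lambda_t)$ in $\cF$, with $\Lambda_0=\Lambda$. Along any path $\dot x=\Sigma(x)p(\tau)$ with $p$ continuous,
\[
\frac{d}{d\tau}\Lambda_{t-\tau}(x(\tau))=\tfrac12\Gamma(\Lambda_{t-\tau},\Lambda_{t-\tau})+\nabla\Lambda_{t-\tau}'\Sigma p\ \ge\ -\tfrac12p'\Sigma p,
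\]
with equality for $p=-\nabla\Lambda_{t-\tau}$. Integrating and rescaling time gives
\begin{equation}\label{eq_hopf}
\Lambda_t(x)=\min\Big\{\Lambda(x(1))+\frac1{2t}\int_0^1p'\Sigma p\,d\tau:\ \dot x=\Sigma p,\ x(0)=x\Big\}.
\end{equation}
Hence $\min\Lambda\le\Lambda_t\le\Lambda$. The solution therefore exists for all $t\ge0$ and decreases to some $\Lambda_\infty\in\cF$. This limit is an equilibrium, so $\Sigma\nabla\Lambda_\infty=0$, and $\Lambda_\infty$ is constant along every path in \eqref{eq_hopf}.

Let $\cY=\{x:\Gamma(\Lambda,\Lambda)(x)=0\}$. Along $\dot x=\Sigma\nabla\Lambda_t$, the derivative of $\Gamma(\Lambda_t,\Lambda_t)(x(t))$ is
\[
2\Gamma(\Lambda_t,\dot\Lambda_t)+\Gamma(\Lambda_t,\Gamma(\Lambda_t,\Lambda_t))=0.
\]
A trajectory starting in $\cY$ is therefore constant, with $\dot\Lambda_t=0$ on it. Thus $\Lambda=\Lambda_t=\Lambda_\infty$ on $\cY$.

Put $E_t=t(\Lambda_t-\Lambda_\infty)\ge0$. By \eqref{eq_hopf},
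\[
E_t(x)=\min\Big\{t(\Lambda-\Lambda_\infty)(x(1))+\tfrac12\int_0^1p'\Sigma p\,d\tau\Big\},
\]
which is nondecreasing in $t$. To bound it at $x\notin\cY$, follow $\dot x=-\Sigma\nabla\Lambda$ from $x$. Along this trajectory $\Lambda$ is a convergent exponential polynomial, so its derivative $-\Gamma(\Lambda,\Lambda)$ decays exponentially. Hence $l=\int_0^\infty\Gamma(\Lambda,\Lambda)^{1/2}dt$ is finite. The trajectory stays in a compact set and so accumulates at a point of $\cY$, where $\Lambda-\Lambda_\infty=0$. Reparametrizing its initial segments so that $p'\Sigma p$ is constant gives $E_t(x)\le l^2/2$.

Consequently $E_t$ increases to some $E\in\cF$. The equation $t\dot E_t=E_t-\frac12\Gamma(E_t,E_t)$ is autonomous in $\log t$, so the limit satisfies
\begin{equation}\label{eq_E}
\Gamma(E,E)=2E,\qquad E\ge0.
\end{equation}
Clearly $E=0$ on $\cY$. Conversely, if $E(x)=0$, then $\Lambda_t(x)$ is constant in $t$, so $x\in\cY$. Thus $\cY=\{E=0\}$.

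\subsubsection{The vector bundle}
Near a point of $\cY$, the Morse lemma with parameters gives coordinates in which $E=\frac12\|z\|^2+e(y)$, with $e\ge0$, $e(0)=0$ and $\nabla^2e(0)=0$. At $z=0$, \eqref{eq_E} yields $2e\le C\|\nabla e\|^2$ for some $C>0$. Fix $\epsilon<1/C$, and take a ball on which $\nabla^2e\preceq\epsilon I$. For $y$ close to $0$,
\[
0\le e(y-\nabla e(y)/\epsilon)\le e(y)-\|\nabla e(y)\|^2/(2\epsilon).
\]
The two inequalities force $e=0$ near $0$. Hence $\cY$ is locally the submanifold $\{z=0\}$, and \eqref{eq_E} gives $\Sigma_{zz}(0,y)=I$.

The vector field $X=\Sigma\nabla E$ is therefore complete, vanishes on $\cY$, and has $z$-component $z+O(\|z\|^2)$. We use the following result \cite[Sec.~2]{blm}: if a complete vector field vanishes on a submanifold and its linearization on the normal bundle is the Euler field, then there is an open embedding of the whole normal bundle, equal to the identity on the submanifold, that carries the Euler field to the given field. Apply it to each component of $\cY$. The images are open and invariant under the flow. They are disjoint, since the backward flow converges to the base point.

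These images cover $\R^n$. Indeed, $E$ decays as $e^{-2t}$ along $\dot x=-X$, and $\Gamma(\phi_i,\phi_i)\le C\|\phi\|$ because $\Gamma(\phi_i,\phi_i)\in\cF$. The Cauchy--Schwarz inequality gives $\|\dot\phi\|\le C_1\|\phi\|^{1/2}e^{-t}$ along the trajectory. So the trajectory is bounded, accumulates on $\cY$, and enters one of the images.

Since $\R^n$ is connected, $\cY$ has one component. We identify $\R^n$ with a vector bundle of some rank $k$ over $\cY$, and $X$ with its Euler field. In particular, $\cY$ is contractible. The function $E$ is smooth and homogeneous of degree two, so it defines a fiber metric. In any local orthonormal trivialization, $E=\frac12\|z\|^2$ and $\Sigma\nabla E=(z,0)$. Therefore
\begin{equation}\label{eq_blocks}
\Sigma_{zz}(0,y)=I,\qquad\Sigma_{yz}(0,y)=0.
\end{equation}

\subsubsection{The features are quadratic along the fibers}
The operator $X=\Gamma(E,\cdot)$ preserves $\cF$. For $W\in\cF$, the function $t\mapsto W(e^{-t}z,y)$ is thus an exponential polynomial. Choose an integer $J$ larger than the spectral radius of $X$ on $\cF$. Subtracting the Taylor polynomial of $W$ of degree $J$ in $z$ leaves an exponential polynomial that is $O(e^{-(J+1)t})$ and whose exponents have real part at least $-J$. It must vanish. So $W$ is a polynomial on each fiber, and its homogeneous components belong to $\cF$.

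If $W_1,W_2\in\cF$ are homogeneous of degrees $i,j\ge1$, then \eqref{eq_blocks} gives
\[
\Gamma(W_1,W_2)=\nabla_zW_1'\nabla_zW_2+O(\|z\|^{i+j-1}).
\]
Hence $\nabla_zW_1'\nabla_zW_2\in\cF$. Taking $W_1=W_2$ of the largest degree $j$ gives $2j-2\le j$, so $j\le2$. This proves \eqref{eq_F} and \eqref{eq_closure}, except that the elements of $\cJ$ are so far fields $Q(y)$ of symmetric maps on the fibers.

\subsubsection{The quadratic coefficients can be made constant}
Let $\mathcal{A}$ be the associative algebra generated by $\cJ$. Since $Q_1Q_2+Q_2Q_1\in\cJ$, it is spanned by ordered products of distinct basis elements of $\cJ$, and so it is finite-dimensional. It is closed under transposition, and $\mathcal{H}=\{b\in\mathcal{A}:b'b=I\}$ is a compact group. Each $Q\in\cJ$ satisfies a polynomial equation, so the eigenvalues of all the $Q(y)$ lie in one finite set. The spectral projections $\Pi$ of $Q$ are then polynomials in $Q$, and $I-2\Pi\in\mathcal{H}$. Thus $\cJ$ lies in the span of $\mathcal{H}$.

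In an orthonormal trivialization near $y_1\in\cY$, define
\[
U(y)=\int_{\mathcal{H}}b(y_1)\,b(y)'\,db
\]
with normalized Haar measure. Then $U(y_1)=I$ and $Q(y_1)U(y)=U(y)Q(y)$ for all $Q\in\cJ$. Transposing shows that $U'U$ commutes with $Q(y)$. Near $y_1$, the orthogonal matrix $U(U'U)^{-1/2}$ therefore satisfies the same relation.

Fix a reference fiber. Since $\cY$ is connected, the isometries onto it that intertwine all $Q\in\cJ$ form a smooth principal bundle over $\cY$. Since $\cY$ is contractible, this bundle has a smooth global section. The section identifies $\R^n$ with $\R^k\times\cY$ so that every $Q\in\cJ$ is constant. This proves Theorem~\ref{thm1}(i).

\subsubsection{The products annihilate $\cP$}
We have $\Lambda_\infty\in\cP$, because $X\Lambda_\infty=0$. Its sublevel sets in $\cY$ are compact, because it equals $\Lambda$ there.

Let $\rho\in\cP$. By \eqref{eq_blocks}, the field $\Sigma\nabla\rho$ is tangent to $\{z=0\}$. It preserves $\Lambda_\infty$, so its trajectories in $\{z=0\}$ are bounded for all real times. Along each of them, $\rho$ is a bounded monotone exponential polynomial on $\R$, hence constant. Thus $\Gamma(\rho,\rho)$ vanishes on $\{z=0\}$. Being a nonnegative member of $\cF$, it equals $z'Qz$ for a constant $Q$.

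For small $\epsilon>0$, the minimum of $\Lambda_\infty+\epsilon\rho$ over $\{y\in\cY:\Lambda_\infty\le\min\Lambda_\infty+1\}$ is attained at an interior point $y_1$. The differential of this function vanishes on the whole fiber over $y_1$. Since
\[
\Gamma(\Lambda_\infty+\epsilon\rho,\Lambda_\infty+\epsilon\rho)=\epsilon^2z'Qz,
\]
we get $Q=0$. By \eqref{eq_dom}, $\Gamma_S(\rho,\cdot)=0$ for every admissible $S$.

\subsubsection{The products have constant coefficients}
For $w\in\cW$ and $Q\in\cJ$, put $\eta=z+w(y)$ and $E_w^Q=\frac12\eta'Q\eta$, which is in $\cF$ by \eqref{eq_closure}. Given an admissible $S$, let $\Theta_w(y)$ be the matrix $[\Gamma_S(\eta_i,\eta_j)]$ at $\eta=0$. Then
\begin{equation}\label{eq_section}
\Gamma_S(E_w^{Q_1},E_w^{Q_2})=\eta'Q_1\Theta_wQ_2\eta,
\end{equation}
because both sides are quadratic polynomials in $z$ that agree to second order at $\eta=0$. The case $Q_1=Q_2=I$ shows that $\Theta_w$ is a constant matrix in $\cJ$, and that $\Theta_{\epsilon w}$ is a polynomial in $\epsilon$.

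First take $S=\Sigma$. Let $z'Pz$, with $P\in\cJ$, be the quadratic part of $\Gamma(w'z,w'z)$. Equation \eqref{eq_section} reads
\[
\|z\|^2+2\epsilon w'z+\epsilon^2\Gamma(w'z,w'z)=(z+\epsilon w)'\Theta_{\epsilon w}(z+\epsilon w).
\]
The quadratic terms in $z$ give $\Theta_{\epsilon w}=I+\epsilon^2P$, and the terms in $\epsilon^3$ then give $Pw=0$. Hence $E_w^P=E_0^P$, and \eqref{eq_section} yields $P\Theta_wP=P\Theta_0P$. This says $P^3=0$. So $P=0$ and $\Theta_w=I$.

For a general admissible $S$, \eqref{eq_dom} now gives $0\preceq\Theta_{\epsilon w}\preceq C_SI$ for all real $\epsilon$. A bounded polynomial is constant, so $\Theta_w=\Theta_0=:\Theta$.

Finally, let $\Delta=\Gamma_S-\Gamma_\Theta$. It annihilates $\cP$, and it vanishes on every pair $(E_{\epsilon w}^{Q_1},E_{\epsilon w}^{Q_2})$. Expand in $\epsilon$. The constant term shows that $\Delta$ vanishes on pairs of quadratic forms. The $\epsilon^2$ term with $Q_1=Q_2=I$, and polarization, show that it vanishes on pairs of linear forms. The $\epsilon$ term is
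\[
\Delta(E_0^{Q_1},(Q_2w)'z)+\Delta(E_0^{Q_2},(Q_1w)'z)=0.
\]
Taking $Q_1=Q_2=I$, and then only $Q_2=I$, shows that $\Delta$ vanishes on mixed pairs. This proves \eqref{eq_flat}. Uniqueness follows from $\Gamma_\Theta(E,E)=z'\Theta z$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm1}}
\subsubsection{Sufficiency}
Let $\Theta=GG'$ and $\Theta(t)=G(I+t\gamma G'Q_WG)^{-1}G'$. Completing the square gives
\begin{equation}\label{eq_env}
\min_v\big\{\tfrac12\|v\|^2+\gamma W(z+Gv,y)\big\}=\gamma W-\tfrac{\gamma^2}2\Gamma_{\Theta(1)}(W,W).
\end{equation}
A linear space of matrices closed under squaring is closed under $(Q_1,Q_2)\mapsto Q_1Q_2Q_1$. Hence $\Theta(t)=\sum_j(-t\gamma)^j\Theta(Q_W\Theta)^j$ lies in $\cJ$ for small $t$. Being rational in $t$, it lies in $\cJ$ wherever it is defined. By \eqref{eq_closure}, the function \eqref{eq_env} is in $\cF$. So \eqref{eq_normal} implies $TV\in\cF$.

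\subsubsection{Differentiating the Bellman operator}
Now suppose that $\cF$ is exact on $\Omega$. By Assumption~\ref{asp1}, $T:\Omega\to\cF$ is smooth, and its derivatives take values in $\cF$. Define
\[
K_VW=W\circ f_V,\qquad S_V=(f_uH_V^{-1}f_u')\circ f_V^{-1},
\]
where $f_u$ is the input Jacobian at $(x,\mu_V(x))$. The first-order optimality condition gives $\partial_W\mu_V=-\gamma H_V^{-1}f_u'\nabla W(f_V)$, and hence
\begin{equation}\label{eq_derivs}
\partial_W(TV)=\gamma K_VW,\qquad(\partial_WK_V)W_1=-\gamma K_V\Gamma_{S_V}(W,W_1).
\end{equation}
By the first identity, $K_V$ maps $\cF$ into itself. It is injective, and so bijective. By the second identity, $S_V$ is admissible.

Take the coordinates of Lemma~\ref{lem1}, and let $\Theta_V\in\cJ$ correspond to $S_V$. It is smooth in $V$ by \eqref{eq_derivs}. We claim that
\begin{equation}\label{eq_dTheta}
\partial_W\Theta_V=-\gamma\,\Theta_VQ_W\Theta_V.
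\end{equation}
It suffices to check this for $W\in\cP$ and for $W=E_w^Q$, since these span $\cF$.

If $W\in\cP$, then \eqref{eq_derivs} gives $\partial_WK_V=0$ throughout $\Omega$. The derivatives of $K_V$ are then also constant in the direction $W$, and so is $\Theta_V$.

If $W=E_w^Q$, choose $x$ with $\eta(f_V(x))=0$. Since $\nabla W$ vanishes at $f_V(x)$, the input $\mu_V(x)$ is also a critical point for $V+tW$. By the implicit function theorem, $\mu_{V+tW}(x)=\mu_V(x)$ for small $t$. Let $b$ be the input Jacobian of $\eta\circ f$ there. The last statement of Lemma~\ref{lem1} gives
\[
\Theta_{V+tW}=b\,(H_V(x)+t\gamma b'Qb)^{-1}b'.
\]
This proves \eqref{eq_dTheta}. It also shows that $\Theta_{V_0}=GG'$ for some $G\in\R^{k\times m}$.

\subsubsection{Integration}
Let $V_0+W\in\Omega$. Along $V_0+tW$, the solution of \eqref{eq_dTheta} is the matrix $\Theta(t)$ defined above. It is finite on $[0,1]$. An eigenvector of $G'Q_WG$ with nonzero eigenvalue is not in the kernel of $G$, so finiteness forces $I+t\gamma G'Q_WG\succ0$ on $[0,1]$.

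Write $K=K_{V_0}$, fix $(z,y)$, and put $z_t=z-t\gamma\Theta(t)\nabla_zW(z,y)$. This is the optimal value of $z+Gv$ in \eqref{eq_env} when $W$ is replaced by $tW$. It satisfies $\dot z_t=-\gamma\Theta(t)\nabla_zW(z_t,y)$. By \eqref{eq_derivs}, the two linear functionals
\[
W_1\mapsto W_1(z_t,y),\qquad W_1\mapsto(K^{-1}K_{V_0+tW}W_1)(z,y)
\]
on $\cF$ solve the same equation $\dot\lambda=-\gamma\lambda\circ\Gamma_{\Theta(t)}(W,\cdot)$ with the same initial value. They therefore coincide, and
\[
\frac d{dt}\big(K^{-1}T(V_0+tW)\big)(z,y)=\gamma W(z_t,y)=\frac d{dt}\min_v\big\{\tfrac12\|v\|^2+t\gamma W(z+Gv,y)\big\}.
\]
Thus $T(V_0+W)-TV_0$ is $K$ applied to the function \eqref{eq_env}. It remains to show that $K$ acts on $\cF$ as composition with a map of the form \eqref{eq_fbar}.

\subsubsection{The drift}
The field $\mathrm{diag}(I,0)$ is admissible by \eqref{eq_closure}, and so are its images under $f_{V_0}$ and $f_{V_0}^{-1}$. Lemma~\ref{lem1} provides $\Theta_1,\Theta_2\in\cJ$ such that, for all $W\in\cF$,
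\begin{equation}\label{eq_push}
K\Gamma_I(W,W)=\Gamma_{\Theta_1}(KW,KW),\qquad\Gamma_I(KW,KW)=K\Gamma_{\Theta_2}(W,W).
\end{equation}
The second identity shows first that $K$ preserves $\cP$, and then that it preserves the members of $\cF$ that are affine in $z$.

Let $M=Q_{KE}$, and choose $C>0$ with $Q_{K^{-1}E}\preceq CI$. Applying $K$ to the nonnegative function $CE-\frac12z'Q_{K^{-1}E}z$ gives $CM\succeq I$. So $M$ is invertible, and $M^{-1}\in\cJ$ because it is a polynomial in $M$. The first identity in \eqref{eq_push}, with $W=E$, shows that $KE$ vanishes wherever $\nabla_zKE$ does. Hence $KE=E_d^M$ for some $d\in\cW$.

Let $\psi(z,y)=f_{V_0}(z-d(y),y)$. Composition with $\psi$ preserves $\cF$ and does not raise the degree in $z$. Since $E\circ\psi=\frac12z'Mz$, we have $\psi(0,y)=(0,h(y))$ for a smooth $h$. The matrix $L(y)=\partial_z(z\circ\psi)(0,y)$ satisfies $L'L=M$, so it is invertible. For each homogeneous $W\in\cF$, the polynomial $W\circ\psi$ equals its Taylor polynomial in $z$ of the degree of $W$. This gives $W\circ\psi=W(L(y)z,h(y))$. Hence $KW=W\circ\bar f$ for all $W\in\cF$. \hfill$\blacksquare$

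\subsection{Proof of Theorem~\ref{thm2}}
Take the data of Theorem~\ref{thm1}. Let the columns of $\omega(y)\in\R^{k\times p}$ be a basis of $\cW$, and let the entries of $\pi(y)$ be a basis of $\cP$. Since $\cF\circ\bar f=\cF$, the matrix $L(y)'QL(y)$ is a constant element of $\cJ$ for each $Q\in\cJ$. Likewise, there are constants $\delta$, $C_1$ and $C_2$ with
\[
d=\omega\delta,\qquad L(y)'\omega(h(y))=\omega(y)C_1,\qquad\pi(h(y))=C_2\pi(y).
\]

Let $\cO=\{O:O'QO=Q\text{ for all }Q\in\cJ\}$, which is a group of orthogonal matrices. Fix $y_0\in\cY$ and put $L_0=L(y_0)$. Then $O(y):=L(y)L_0^{-1}\in\cO$. Also $L_0'\cJ L_0=\cJ$, so $L_0\cO L_0^{-1}=\cO$.

Set $g(x)=(z,\omega(y),\pi(y))$, which has $k+kp+\dim\cP\le ns$ entries. For a vector $\xi=(\xi_1,\xi_2,\xi_3)$ of the same shape, define
\begin{align*}
A\xi&=\big(L_0(\xi_1+\xi_2\delta),\ (L_0')^{-1}\xi_2C_1,\ C_2\xi_3\big),\\
Bv&=(Gv,0,0),\qquad O\cdot\xi=(O\xi_1,O\xi_2,\xi_3).
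\end{align*}
Only $\xi_1$ is affected by the input, which proves (iii). For $O\in\cO$, the matrix $\tilde O=L_0OL_0^{-1}$ is orthogonal, so it also equals $(L_0')^{-1}OL_0'$. Consequently,
\begin{equation}\label{eq_equiv}
g(\bar f(x))=O(y)\cdot Ag(x),\qquad A(O\cdot\xi)=\tilde O\cdot A\xi.
\end{equation}
Thus $\cM=\cO\cdot g(\R^n)$ is invariant under $A$. It is also invariant under adding $Bv$, because $\xi_1$ is unrestricted on $\cM$.

For $V=\frac12z'Qz+(\omega\alpha)'z+\beta'\pi$, let $q_V(\xi)=\frac12\xi_1'Q\xi_1+(\xi_2\alpha)'\xi_1+\beta'\xi_3$. This polynomial is $\cO$-invariant and satisfies (i). Define
\[
\hat c(\xi,v)=\tfrac12\|v\|^2+q_{TV_0}(\xi)-\gamma q_{V_0}(A\xi+Bv).
\]
For $V=V_0+W\in\Omega$, the objective in \eqref{eq_ric} has Hessian $I+\gamma G'Q_WG\succ0$. Its minimum is $q_{TV_0}(\xi)+e(A\xi)$, where
\[
e=\gamma q_W-\tfrac{\gamma^2}2\nabla_{\xi_1}q_W'\,\Theta(1)\,\nabla_{\xi_1}q_W.
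\]
Since $\Theta(1)\in\cJ$, the function $e$ is $\cO$-invariant, and $e\circ g$ is the function \eqref{eq_env}. For $\xi=O\cdot g(x)$, equations \eqref{eq_equiv} and \eqref{eq_normal} show that the minimum equals
\[
(TV_0)(x)+e(g(\bar f(x)))=(TV)(x)=q_{TV}(\xi).
\]
This proves (ii). \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem2}}
Let $V\in\Omega$. The function
\[
e(\xi)=\inf_u\big\{\tfrac12u'Ru+\gamma V(\xi+Du)\big\}
\]
equals $(TV-\ell)\circ a^{-1}$, so it is smooth. For small $\epsilon>0$, we have $(1+\epsilon)V\in\Omega$, so $T((1+\epsilon)V)$ is finite. The objective defining $e$ is therefore coercive in $u$, and a minimizer $u$ exists. For every $\delta\in\R^m$,
\[
e(\xi+D\delta)\le\tfrac12(u-\delta)'R(u-\delta)+\gamma V(\xi+Du),
\]
with equality at $\delta=0$. Hence $u=-R^{-1}D'\nabla e(\xi)$, and $p(\xi)=\xi+Du$ is smooth.

The first-order condition gives $\Psi\circ p=\mathrm{id}$, where $\Psi=\mathrm{id}+\gamma DR^{-1}D'\nabla V$. So $p$ is an injective local diffeomorphism. Its image is the fixed-point set of $p\circ\Psi$, which is closed. Hence $p$ is a diffeomorphism of $\R^n$, and so are $\Psi$ and $f_V=p\circ a$.

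Since the Jacobian of $\Psi$ is nonsingular, so is $H_V=R+\gamma D'\nabla^2V\,D$. This matrix is positive semidefinite at a minimizer, and thus positive definite. Injectivity of $\Psi$ shows that the minimizer is the only critical point. The implicit function theorem then gives smoothness in $(V,x)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm3}}
Suppose (ii) holds, and let $\cF$ consist of the quadratic polynomials in $g$. It contains the coordinates. For $V\in\cF$, the objective in \eqref{eq_T} is a quadratic polynomial in $(g(x),u)$. Its Hessian in $u$ is constant and depends affinely on $V$. The set of $V$ for which this Hessian is positive definite is open and convex, and it contains every $V\ge0$. Completing the square gives $TV\in\cF$ on this set.

Suppose (i) holds. Then $\ell=T0\in\cF$ is coercive, and Lemma~\ref{lem2} gives Assumption~\ref{asp1}. Use the proof of Theorem~\ref{thm1} with $V_0=0$, so that $KW=W\circ a$ and $S_0=DR^{-1}D'$.

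The coordinates $x_i$ are polynomials in $z$. Since $x'Q_cx$ has degree at most two and $Q_c\succ0$, they are affine in $z$. So are the components of every iterate $a^j$. By \eqref{eq_flat}, $\Gamma_{S_0}((a^j)_i,x_l)\in\cP$ for all $i$ and $l$. Since $S_0$ and $D$ have the same range, the entries of $N_j=(\partial a^j/\partial x)D$ lie in $\cP$. Every $\rho\in\cP$ satisfies $D'\nabla\rho=0$. Therefore
\begin{equation}\label{eq_Nj}
a^j(x+Du)=a^j(x)+N_j(x)u.
\end{equation}

Next, $N_j$ is bounded. The inequality $\Gamma_{S_0}(\phi_i,\phi_i)\le C\|\phi\|$ gives
\[
\|\phi(x+Du)\|^{1/2}\le\|\phi(x)\|^{1/2}+C_1\|u\|,
\]
with $C_1$ independent of $x$. Apply this to $\ell\circ a^j\in\cF$, use \eqref{eq_Nj}, and let $\|u\|\to\infty$. This bounds $N_j'Q_cN_j$ uniformly in $x$.

Every bounded $\rho\in\cP$ is constant. Indeed, each member of $\cP$ is unchanged by adding $Du$ to its argument, and $K$ preserves $\cP$. Hence $\rho(x(t))=(K^t\rho)(x(0))$ under any inputs. Steering to the origin shows that $K^t(\rho-\rho(0))\to0$ pointwise. The convergence is uniform, because the bounded members of $\cP$ form a finite-dimensional space. But $K$ preserves the supremum norm, since $a$ is onto. So $\rho=\rho(0)$.

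Thus each $N_j$ is constant. Let $g$ be a basis of the span of the components of all $a^j$, $j\ge0$. This span lies in $\cF$, so it is finite-dimensional. Then $x=Cg(x)$ and $g\circ a=Ag$ for constant matrices $C$ and $A$. By \eqref{eq_Nj}, $g(x+Du)=g(x)+Bu$ for a constant $B$. Together these give \eqref{eq_dko}. \hfill$\blacksquare$

\end{document}
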